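# The Price of First-Alarm Local Fusion for Quickest Event Detection/Isolation in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed procedures of Premkumar, Kumar and Kuri, overlapping groups of sensors monitor their own observations, and the first group to raise an alarm locates the event. We determine how far any procedure of this kind can be improved, for a fixed deployment with Gaussian noise. The average run length to false alarm must be at least $\gamma$, and the probability of false isolation at most $\alpha$ for every change time. For any bounded sensing model and any choice of groups, we characterise the first-order optimal delay, when $\ln\gamma/\ln(1/\alpha)$ has a positive finite limit, by a deterministic fixed-point condition.

For the Boolean sensing model, with a nontrivial deployment in general position on a convex region, the optimum is $(1+o(1))\max\{\ln\gamma/\nu,\ln(1/\alpha)\}/I$. Here $\nu$ is the least number of sensors covering a point, and $I$ is the Kullback–Leibler number of one sensor. The ALL and HALL procedures attain this optimum. It is asymptotically at most $\nu$ times the centralised optimum, and we construct deployments of $4\nu$ sensors that lose this whole factor when $\gamma\le1/\alpha$. If the exact detection subregion must be named, the factor is exactly 4 when $\gamma\le 1/\alpha$.

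## I. Introduction

In a large extent wireless sensor network, an event disturbs only the sensors near it. Premkumar, Kumar and Kuri [1] use this to avoid central processing. They partition the region of interest (ROI) according to the set of sensors that covers each point, and give each such set a stopping rule. The set that stops first raises the alarm, and the event is assigned to its influence region. Their procedures MAX, ALL and HALL differ in how a sensor turns its CUSUM statistic into a vote.

For the Boolean sensing model, the delay bounds in [1] grow logarithmically in $\gamma$ and $1/\alpha$, as does the centralised optimum, but with different constants. The difference could come from the analysis, from the voting rules, or from the architecture itself. To separate these causes, *we allow each group unlimited communication and computation, and retain only the rule that the first alarm decides*.

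A lower bound for this class cannot treat the groups one at a time. A group may safely stop on ambiguous data if, whenever it would be wrong, a better informed group stops just before it. Our main theorem accounts for all such chains of pre-emption.

### A. Discussion of Related Literature

Centralised detection/isolation was developed by Nikiforov [2], [3], Lai [4] and Tartakovsky [5]. Warner and Fellouris [6] showed that procedures which isolate an early change well can fail for a late one. They also studied false isolation for the min-CuSum procedure [7]. In the Boolean model that procedure belongs to our class, so our lower bounds apply to it.

For detection alone, local fusion need not cost anything to first order, as Mei [8] proved for ALL. First-alarm schemes for detection were studied by Hadjiliadis, Zhang and Poor [9].

The closest result that we know on a first-order loss is that of Xing and Fellouris [10]. In sequential multiple testing of disjoint streams, they show that restricting each decision to its own stream can double the decision time. Their tests neither share sensors nor compete to stop first. When agents can relay information over a connected graph, Carpentiero et al. [11] show that the loss is a constant factor in the error probability. We know of no earlier characterisation of the optimal delay for competing groups with overlapping observations.

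We borrow several ideas. The greedy construction in Appendix B is Rivest's algorithm for decision lists [12]. Conveying priority by the order of transmission appears in Blum and Sadler [13]. The choice of a window with few false alarms is due to Lai [14]. Our centralised benchmark has the max–min form familiar from problems with several correct answers [15].

### B. Summary of Contributions

All results are first-order asymptotics for a fixed deployment with Gaussian noise. Items 2–5 concern the Boolean model, with no influence region equal to the whole ROI. The factors quoted are for $\gamma\le1/\alpha$.

1. For any bounded sensing model and any groups, we give matching bounds on the optimal delay in terms of sets that we call *traps* (Theorem 1).
2. In general position, ALL and HALL are optimal among all procedures with the architecture of [1] (Theorem 2).
3. In general position, that architecture loses at most a factor $\nu$ against the centralised optimum. This factor is attained with $4\nu$ sensors (Theorem 3).
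4. In general position, the factor for naming the exact subregion is 4 (Theorem 4).
5. For three clusters of collocated sensors we find the optimum in closed form. There ALL and HALL can miss it by a factor linear in the number of sensors (Theorem 5).

## II. System Model

### A. Event and Measurement Model

There are $n$ sensors at points $\ell^{(1)},\dots,\ell^{(n)}$ of the ROI $\mathcal A\subset\mathbb R^2$. An event occurs at an unknown slot $T\ge1$ and location $\ell\in\mathcal A$. From then on, it adds $h_e\rho(|\ell-\ell^{(s)}|)$ to the observations of sensor $s$. The noise is $N(0,\sigma^2)$, independent across sensors and slots.

Let $r_d$ be the detection range. After division by $h_e\rho(r_d)$, the observation vector in slot $k$ is
$$X_k=\mu(\ell)\,\mathbf 1\{k\ge T\}+\xi_k .$$
The coordinates of $\xi_k$ have variance $1/(2I)$, where $I=(h_e\rho(r_d))^2/(2\sigma^2)$. We assume that $M:=\sup_\ell|\mu(\ell)|<\infty$, which allows any bounded path-loss function. The law of the observations is $\mathsf P^\ell_T$, or $\mathsf P_\infty$ if there is no event.

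### B. Detection Partition and Influence Regions

Let $\mathcal N_1,\dots,\mathcal N_N$ be the distinct sets $\{s:|\ell-\ell^{(s)}|\le r_d\}$ for $\ell\in\mathcal A$. Let $\mathcal A_i$ be the subregion on which this set is $\mathcal N_i$. We assume that the sensors cover $\mathcal A$, so that
$$\nu:=\min_i|\mathcal N_i|\ge1 .$$

In the *Boolean model*, $\mu(\ell)$ is the indicator vector $\mathbf 1_{\mathcal N_i}$ for $\ell\in\mathcal A_i$. The influence region $\mathcal B_j$ is then the union of those $\mathcal A_i$ with $\mathcal N_j\subseteq\mathcal N_i$. In this model we always assume that the deployment is *nontrivial*: no $\mathcal B_j$ equals $\mathcal A$.

**Definition 1.** A deployment is in *general position* if $\mathcal A$ is compact and convex with nonempty interior, the sensor locations are distinct, and every $\mathcal B_j$ has interior points.

### C. First-Alarm Procedures

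**Definition 2.** An *architecture* consists of $J$ groups. Group $j$ has a *view* $\mathcal V_j\subseteq\{1,\dots,n\}$ and a *region* $\mathcal R_j\subseteq\mathcal A$.

In a *first-alarm procedure*, group $j$ chooses a stopping time $\tau_j\le\infty$ and a real score. Both are determined by the observations in $\mathcal V_j$ up to $\tau_j$ and by a common independent random seed. The procedure stops at $\tau=\min_j\tau_j$ and announces $\mathcal R_L$, where $L$ is the group that stopped first. Ties go to the highest score and then to the lowest index.

The architecture of [1] has $(\mathcal V_j,\mathcal R_j)=(\mathcal N_j,\mathcal B_j)$. For *exact isolation*, as in [3], we take $(\mathcal N_j,\mathcal A_j)$. The *centralised* version of either keeps the regions and gives every group all the sensors. It contains every centralised procedure.

In ALL and HALL, each sensor runs the CUSUM
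$$C_0=0,\qquad C_k=\big(C_{k-1}+2I(X_k^{(s)}-\tfrac12)\big)^+ .$$
Under ALL, it votes in slot $k$ if $C_k\ge c$. Under HALL, it votes if $C$ has reached $c$ since it was last zero. Group $j$ stops when all sensors of $\mathcal N_j$ vote in the same slot.

## III. Problem Formulation

The performance measures are
$$\mathsf{ARL2FA}=\mathsf E_\infty\tau,\qquad \mathsf{SADD}=\sup_{\ell,T}\mathsf E_T^\ell[\tau-T\mid\tau\ge T],$$
$$\mathsf{PFI}=\sup_\ell\mathsf P_1^\ell\{\ell\notin\mathcal R_L\},\qquad \mathsf{SPFI}=\sup_{\ell,T}\mathsf P^\ell_T\{\ell\notin\mathcal R_L\mid\tau\ge T\}.$$
The suprema are over those $T$ with $\mathsf P_\infty\{\tau\ge T\}>0$. In [1] each wrong answer is counted separately. This changes $\alpha$ by at most a factor $J$ and affects none of our results.

Let $D$ be the infimum of $\mathsf{SADD}$ over first-alarm procedures with $\mathsf{ARL2FA}\ge\gamma$ and $\mathsf{SPFI}\le\alpha$. Let $\widetilde D\le D$ be the infimum under the weaker constraint $\mathsf{PFI}\le\alpha$ used in [1]. We write $D_{\rm cen}$ for the value of $D$ in the centralised version.

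All limits are taken as $\min\{\gamma,1/\alpha\}\to\infty$. The symbols $\sim$, $\lesssim$ and $\gtrsim$ hide factors $1+o(1)$. Put
$$\Gamma(a,b)=\frac1I\max\Big\{\frac{\ln\gamma}{a},\ \frac{\ln(1/\alpha)}{b}\Big\}.$$

## IV. Optimal Delay of First-Alarm Procedures

### A. General Sensing Models

We rescale a window of observations to $[0,1]$. A *path* is an element of $L^2([0,1];\mathbb R^n)$, with norm $\|\cdot\|$. Vectors are identified with constant paths. An event of *age* $u\in[0,1]$ at $\ell$ has the mean path
$$h_{\ell,u}(t)=\mu(\ell)\mathbf 1\{t>1-u\}.$$
For $a,b\ge0$ define
$$W_j=\{x:\|x\|^2<a\}\ \cup\bigcup_{\ell\notin\mathcal R_j}\ \bigcup_{u\in[0,1]}\{x:\|x-h_{\ell,u}\|^2<b\}.\tag{1}$$
These are the paths on which group $j$ must not win, because they are too close to noise or to an event outside $\mathcal R_j$.

**Definition 3.** A set $U$ of paths is a *trap* if, for every $x\in U$ and every group $j$, some $y\in U\cap W_j$ agrees with $x$ on the sensors of $\mathcal V_j$. The pair $(a,b)$ is *blocked* if some trap contains a path $h_{\ell,1}$.

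Inside a trap, no group can rule out a path on which it must not win. Yet some group has to stop on $h_{\ell,1}$. This turns out to be the only obstruction.

**Theorem 1.** *Consider any architecture and any bounded sensing model.*

*(i) If $(a,b)\neq(0,0)$ is blocked, then*
$$D\gtrsim\frac1I\min\Big\{\frac{\ln\gamma}a,\frac{\ln(1/\alpha)}b\Big\},$$
*where division by zero gives $\infty$. The same bound holds for $\widetilde D$ if $b=0$, or if $a=0$ and the trap uses only the balls with $u=1$ in (1).*

*(ii) If $a,b>0$ and $(a,b)$ is not blocked, then $D\lesssim\Gamma(a,b)$. It suffices for each sensor to broadcast one bit per slot.*

*(iii) If $\ln\gamma/\ln(1/\alpha)\to\theta\in(0,\infty)$, then*
$$\frac{I\,D}{\ln(1/\alpha)}\to\frac1{b^*},\qquad b^*=\inf\{b>0:(\theta b,b)\text{ is blocked}\}.$$

*Proof.* See Appendices A and B for (i) and (ii). Part (iii) follows from them, since enlarging $a$ and $b$ preserves traps. ∎

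The following lemma is a convenient way to apply (ii).

**Lemma 1.** *Suppose that each group $j$ has a real priority and a set $\mathcal S_j$ of paths, membership of which depends only on the sensors in $\mathcal V_j$. Suppose also that*

- *every $h_{\ell,1}$ lies in some $\mathcal S_j$, and*
- *every path in $\mathcal S_j\cap W_j$ lies in a set $\mathcal S_k$ of strictly higher priority.*

*Then $(a,b)$ is not blocked.*

*Proof.* Let $U$ be a trap containing some $h_{\ell,1}$. Choose $j$ of highest priority such that $\mathcal S_j$ meets $U$. The trap property gives a path in $U\cap\mathcal S_j\cap W_j$. That path lies in a set of higher priority, a contradiction. ∎

The rest of this section concerns the Boolean model. We write $h_{i,u}$ for $h_{\ell,u}$ when $\ell\in\mathcal A_i$. If $|\mathcal N_i|=\nu<a$, then $\{h_{i,1}\}$ is a trap for $(a,0)$. Hence every architecture satisfies the classical bound
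$$\widetilde D\gtrsim\ln\gamma/(\nu I).\tag{2}$$

### B. The Centralised Benchmark

With $\Delta$ denoting symmetric difference, let
$$b_{\rm cen}=\min\Big\{\nu,\ \min_i\ \max_{j:\,\mathcal A_i\subseteq\mathcal R_j}\ \min_{i':\,\mathcal A_{i'}\not\subseteq\mathcal R_j}|\mathcal N_i\,\Delta\,\mathcal N_{i'}|\Big\}.\tag{3}$$

**Proposition 1.** *For the regions $\mathcal R_j=\mathcal B_j$, and also for $\mathcal R_j=\mathcal A_j$, we have $D_{\rm cen}\sim\Gamma(\nu,b_{\rm cen})$. The same delay is attainable with the views $\mathcal V_j^+=\bigcup\{\mathcal N_i:\mathcal N_i\cap\mathcal N_j\ne\emptyset\}$.*

*Proof.* See Appendix C.

Thus the losses found below disappear if group $j$ can also hear the sensors within $2r_d$ of its members.

### C. Optimality of ALL and HALL

Define
$$m=\min_j\min_{i:\,\mathcal N_j\not\subseteq\mathcal N_i}|\mathcal N_j\setminus\mathcal N_i|,\qquad m'=\max_j\min_{i:\,\mathcal N_j\not\subseteq\mathcal N_i}|\mathcal N_j\setminus\mathcal N_i|.$$

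**Lemma 2.** *On a compact convex ROI with nonempty interior, Lebesgue-almost every deployment is in general position. For a nontrivial deployment in general position, $m=m'=1$, and some two sets $\mathcal N_i$ differ in exactly one sensor.*

**Theorem 2.** *For the Boolean model and the architecture $(\mathcal N_j,\mathcal B_j)$,*
$$\Gamma(\nu,m')\lesssim\widetilde D\le D\lesssim\Gamma(\nu,m).$$
*Both ALL and HALL achieve the upper bound. In general position they are therefore first-order optimal, and $\widetilde D\sim D\sim\Gamma(\nu,1)$.*

*Proof.* See Appendix D for both statements.

**Remark.** The proof gives $\ln\mathsf{ARL2FA}\ge\nu c-O(\ln c)$ for both rules. The exponent obtained in [1] is essentially 1 for HALL. For ALL it is essentially the least number of sensors that a minimal set $\mathcal N_i$ shares with no other minimal set, which can be zero.

### D. The Gap to the Centralised Optimum

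**Theorem 3.** *Consider the Boolean model and the architecture $(\mathcal N_j,\mathcal B_j)$. In general position, $D\lesssim\nu D_{\rm cen}$. For every $\nu\ge1$ there is a set of deployments of $4\nu$ sensors in a triangle, of positive measure and with coverage number $\nu$, for which*
$$\widetilde D\sim D\sim\Gamma(\nu,1)\qquad\text{and}\qquad D_{\rm cen}\sim\Gamma(\nu,\nu).$$
*For these deployments, $D/D_{\rm cen}\to\nu$ when $\gamma\le1/\alpha$.*

*Proof.* See Appendix E.

So the comparison made in [1] cannot be strengthened to a constant factor independent of the deployment, whatever rules the groups use.

### E. Exact Isolation

**Theorem 4.** *Consider the Boolean model and the architecture $(\mathcal N_j,\mathcal A_j)$. Suppose that two of the sets $\mathcal N_i$ differ in exactly one sensor, as they do in general position. Then*
$$\widetilde D\sim D\sim\Gamma(\nu,\tfrac14),\qquad D_{\rm cen}\sim\Gamma(\nu,1).$$

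*Proof.* See Appendix F.

The factor 4 has a simple source. If $\mathcal N_i=\mathcal N_j\cup\{s\}$, group $j$ stops without hearing $s$. Group $i$ must therefore decide about $s$ by a deadline, even if its evidence is ambiguous. The error exponent falls from the Kullback–Leibler number $I$ to the Chernoff information $I/4$.

### F. Collocated Sensors

Let $\mathcal C_0,\mathcal C_1,\mathcal C_2$ be disjoint clusters of sizes $n_0\ge0$ and $n_1\ge n_2\ge1$. Suppose that the detection sets are
$$\mathcal N_1=\mathcal C_0\cup\mathcal C_1,\qquad\mathcal N_2=\mathcal C_0\cup\mathcal C_2,\qquad\mathcal N_3=\mathcal C_0\cup\mathcal C_1\cup\mathcal C_2.$$
For example, take $r_d=1$ and $\mathcal A=[-0.9,0.9]\times[-0.1,0.1]$, with the clusters at $(0,0)$, $(-0.9,0)$ and $(0.9,0)$.

**Theorem 5.** *For these sets, the Boolean model and the architecture $(\mathcal N_j,\mathcal B_j)$, we have $D\sim\Gamma(n_0+n_2,b_0)$, where*
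$$b_0=\frac{(n_2+\kappa)(n_1-\kappa)}{n_1},\qquad\kappa=\min\Big\{n_0,\frac{n_1-n_2}2\Big\}.$$
*To meet the constraints, ALL and HALL need $\mathsf{SADD}\gtrsim\ln(1/\alpha)/(n_2I)$.*

*Proof.* See Appendix G.

If $n_2=1$ and $n_1=2n_0+1$, then $b_0=(n_0+1)^2/(2n_0+1)>n/6$. For $\gamma\le1/\alpha$, ALL and HALL are then asymptotically more than $n/6$ times slower than the best procedure with the same groups. Hence the optimality statement of Theorem 2 does not extend to all deployments.

## V. Numerical Results

We evaluate the constants for the seven-sensor example of [1]. Its twelve detection sets give $\nu=3$ and $m=m'=1$.

Also $b_{\rm cen}=1$. Indeed, each correct answer for the set $\{1,3,4,6\}$ is wrong for $\{1,3,4\}$ or for $\{3,4,6\}$. In this example, ALL and HALL therefore match the centralised optimum to first order. This is consistent with the simulations in [1], and Theorem 3 shows that it depends on the deployment.

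A false alarm exponent of 3 corresponds to raising the threshold by $(\ln10)/3\approx0.77$ for each tenfold increase in $\mathsf{ARL2FA}$. The thresholds reported in [1, Table I] rise by 0.80 and 0.75 for ALL, and by 1.02, 0.97 and 0.86 for HALL.

## VI. Conclusion

For Gaussian noise and a fixed deployment, traps determine the first-order delay of first-alarm procedures. In the Boolean model in general position, ALL and HALL cannot be improved to first order within their architecture. The architecture itself can cost a factor $\nu$, and wider views remove that cost. For path-loss models, Theorem 1 identifies the optimal constant, but we have not evaluated it in closed form.

## Appendix A: Proof of Theorem 1(i)

Suppose that two laws $\mathsf Q,\mathsf Q'$ differ only in the means of finitely many independent Gaussian observations. Let $\delta^2$ be $2I$ times the sum of the squared differences of these means. By the Neyman–Pearson lemma, every event $G$ satisfies
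$$\Phi^{-1}(\mathsf Q'(G))\ge\Phi^{-1}(\mathsf Q(G))-\delta,\tag{4}$$
where $\Phi$ is the standard normal distribution function.

A *step path* is constant on each of $K$ equal subintervals of $[0,1]$. Let $\Pi$ be the orthogonal projection onto step paths.

**1) A finite trap.** Fix $\varepsilon\in(0,1)$, and let $U$ be a trap containing $h=h_{\ell_0,1}$. Discard all points other than $h$ that lie in no $W_j$. What remains is a bounded trap.

Map $x$ to $h+\operatorname{round}(\Pi x-h)$, where each of the $nK$ values is rounded to a fine lattice containing 0. This map fixes $h$ and has a finite image $U^*$. It acts sensor by sensor, so it preserves agreement on views.

The projection $\Pi$ is a contraction. Also, $h_{\ell,u}$ is within $M/\sqrt K$ of $h_{\ell,u'}$, where $u'$ is a multiple of $1/K$ nearest to $u$. So for large $K$ and a fine enough lattice the following holds. For each $x\in U^*$ and each $j$, some $y\in U^*$ agrees with $x$ on $\mathcal V_j$ and satisfies one of these conditions:

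- (A) $a>0$ and $\|y\|^2\le(1+\varepsilon)a$;
- (B) $b>0$ and $\|y-h_{\ell,u}\|^2\le(1+\varepsilon)b$ for some $\ell\notin\mathcal R_j$ and some multiple $u\in[0,1]$ of $1/K$.

Call a pair $(y,j)$ satisfying (A) or (B) *bad*. The set $U^*$ does not depend on $\gamma$ or $\alpha$.

**2) A window.** Let $d$ be the largest multiple of $K$ not exceeding $1-\varepsilon$ times the claimed bound. Suppose that a procedure meets the constraints and has $\mathsf{SADD}\le(1-\varepsilon)d$. We derive a contradiction when $\min\{\gamma,1/\alpha\}$ is large.

If $a=0$, take $T=1$. If $a>0$, then $d<\gamma$, and there is a $T$ with
$$\mathsf P_\infty\{\tau<T+d\mid\tau\ge T\}\le d/\gamma.\tag{5}$$
Otherwise we would have $\mathsf E_\infty\tau\le d\sum_{i\ge0}\mathsf P_\infty\{\tau>id\}<d\sum_{i\geq0}(1-d/\gamma)^i=\gamma$.

**3) Coupling.** Draw the seed and the observations before $T$ from $\mathsf P_\infty\{\cdot\mid\tau\ge T\}$. Draw one noise sequence for the slots $T,\dots,T+d-1$. For a step path $x$, add $x$, stretched over these slots, to the noise. Call the resulting law $\mathsf Q_x$. This runs the procedure for all $x\in U^*$ on one probability space.

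By Markov's inequality, the run with $x=h$ stops in the window with probability at least $\varepsilon$. On that event, take the lexicographically least triple $(\tau_j,-\text{score}_j,j)$ over all groups and all $x\in U^*$. Suppose it belongs to group $j$ in run $x$.

Choose a bad pair $(y,j)$ with $y$ agreeing with $x$ on $\mathcal V_j$. Group $j$ sees identical data in runs $x$ and $y$, so it has the same triple in both. That triple is the least of all, so group $j$ wins run $y$.

By the union bound, there is a fixed bad pair $(y,j)$ for which $G=\{\tau<T+d,\ L=j\}$ satisfies
$$\mathsf Q_y(G)\ge\frac{\varepsilon}{J|U^*|}.$$
By (4), for step paths $z$ at bounded distance from $y$,
$$\mathsf Q_z(G)\ge\exp\big(-Id\|y-z\|^2-O(\sqrt d)\big).\tag{6}$$

**4) Contradiction.** In case (A) take $z=0$. Since $d=O(\ln\gamma)$, (6) gives $\mathsf Q_0(G)\ge\gamma^{-(1-\varepsilon^2)-o(1)}$. This contradicts (5).

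In case (B) take $z=h_{\ell,u}$. Now $d=O(\ln(1/\alpha))$, and (6) gives $\mathsf Q_z(G)\ge\alpha^{1-\varepsilon^2+o(1)}$. The law $\mathsf Q_z$ describes an event at $\ell$ in slot $T'=T+(1-u)d$, conditioned on $\tau\ge T$. Hence $\mathsf Q_z(G\cap\{\tau\ge T'\})\le\alpha$.

For $T\le k<T'$, compare $\mathsf P_\infty$ with $\mathsf P^\ell_k$, both conditioned on $\tau\ge k$. Up to slot $k$ they differ in one observation vector. So (4), with $\delta\le M\sqrt{2I}$, gives
$$\mathsf Q_z\{\tau=k,L=j\}\le\mathsf P_\infty\{\tau=k,L=j\mid\tau\ge k\}\le\Phi\big(\Phi^{-1}(\alpha)+M\sqrt{2I}\big)=\alpha^{1-o(1)}.$$
Summing over $k$ gives $\mathsf Q_z(G)\le\alpha^{1-o(1)}$, a contradiction. Letting $\varepsilon\to0$ proves the bound on $D$.

If $b=0$, the isolation constraint was not used. If $a=0$ and only $u=1$ occurs, then $T'=T=1$, so only $\mathsf{PFI}\le\alpha$ was used. ∎

## Appendix B: Proof of Theorem 1(ii)

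Fix $\varepsilon\in(0,1/3)$. Choose $\eta>0$ with $\sqrt a-4\eta\ge\sqrt{(1-\varepsilon)a}$ and $\sqrt b-4\eta\ge\sqrt{(1-\varepsilon)b}$. Choose $K\ge1/\varepsilon$ with $M/\sqrt K\le\eta$.

Take a quantiser on $\mathbb R$ with finitely many values, whose error is at most $\eta/\sqrt n$ on numbers of modulus at most $M+\sqrt{K\max\{a,b\}}$. Applying it to each value of a step path defines a map $q$ with finite range $\mathcal G$. Let $W_j^-$ be the set (1) with both radii reduced by $2\eta$.

**1) A decision list.** Start with $U=\mathcal G$ and an empty list. Suppose there are $x\in U$ and $j$ such that no point of $U\cap W_j^-$ agrees with $x$ on $\mathcal V_j$. Append the entry $(j,x|_{\mathcal V_j})$ to the list. Delete from $U$ all points that *match* it, meaning that they agree with $x$ on $\mathcal V_j$. Repeat for as long as possible.

The resulting finite list has two properties.

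- (L1) If the first entry matched by $x\in\mathcal G$ belongs to group $j$, then $x\notin W_j^-$.
- (L2) Every $x\in\mathcal G$ within $2\eta$ of some $h_{\ell,1}$ matches an entry.

Property (L1) holds because $x$ was still in $U$ when that entry was added. For (L2), note that the final $U$ is a trap for the sets $W_j^-$. If it contained such an $x$, its translate by $h_{\ell,1}-x$ would be a trap for the sets $W_j$ containing $h_{\ell,1}$. Then $(a,b)$ would be blocked.

**2) The procedure.** Let $d=Kw$ be the least multiple of $K$ that is at least $\Gamma(a,b)/(1-3\varepsilon)$. Divide time into blocks of $w$ slots. Eventually $w$ exceeds the length of the list.

In *epoch* $e\ge K$, let $Y_e$ be the step path of sample means over blocks $e-K+1,\dots,e$. Entry number $r$ of the list is tested in slot $ew+r$. Each sensor in that entry's view broadcasts one bit, saying whether its own part of $q(Y_e)$ agrees with the entry. The entry's group stops if they all agree. The alarm of an epoch, if there is one, thus comes from its first matching entry.

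**3) A single epoch.** Put $Z=Y_e-\mathsf EY_e$. Then $2Id\|Z\|^2$ is chi-square with $nK$ degrees of freedom.

Under $\mathsf P_T^\ell$, the path $\mathsf EY_e$ is within $\eta$ of some $h_{\ell,u}$. It equals $0$ for a pre-change window and $h_{\ell,1}$ for a post-change window. If $\|Z\|^2<\max\{a,b\}$, then $\|q(Y_e)-Y_e\|\le\eta$. Properties (L1) and (L2) give the following bounds for large $d$.

- An alarm from a pre-change window requires $\|Z\|\ge\sqrt a-4\eta$. This has probability at most $p_a:=\exp(-(1-2\varepsilon)Ida)=o(1/\gamma)$.
- An alarm by a group with $\ell\notin\mathcal R_j$ requires $\|Z\|\ge\sqrt b-4\eta$. This has probability at most $p_b:=\exp(-(1-2\varepsilon)Idb)=o(\alpha)$.
- A post-change window gives no alarm only if $\|Z\|>\eta$. This has probability $p_0=o(1)$.

In particular $\mathsf P_\infty\{\tau\le k\}\le kp_a$. Hence eventually $\mathsf{ARL2FA}\ge\frac12\lfloor1/(2p_a)\rfloor\ge\gamma$.

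**4) Conditioning on $\tau\ge T$.** Let $H_e$ be the event that no epoch up to $e$ gives an alarm. It is the sure event for $e<K$. Eventually $(1-2p_a)^K\ge\frac12$. We claim that
$$\mathsf P_\infty(H_e\mid H_{e-1})\ge1-2p_a.$$
Epoch $e$ is independent of $H_{e-K}$. By induction, its alarm probability given $H_{e-1}$ is therefore at most $p_a\mathsf P_\infty(H_{e-K})/\mathsf P_\infty(H_{e-1})\le2p_a$, as claimed.

Let $e_1$ be the largest integer with $e_1w<T$. Then $H_{e_1}\subseteq\{\tau\ge T\}\subseteq H_{e_1-K}$. Any event $G$ determined by the blocks after $e_1-K$ therefore satisfies
$$\mathsf P_T^\ell(G\mid\tau\ge T)\le\mathsf P_T^\ell(G)\,\frac{\mathsf P_\infty(H_{e_1-K})}{\mathsf P_\infty(H_{e_1})}\le2\mathsf P_T^\ell(G).\tag{7}$$

**5) Delay and false isolation.** Put $e_2=e_1+K+1$. The epochs $e_2+iK$, for $i\ge0$, have disjoint post-change windows, which are independent of $\{\tau\ge T\}$. Hence
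$$\mathsf{SADD}\le d+2w+\frac{dp_0}{1-p_0}\le(1+2\varepsilon+o(1))d.$$

An alarm at or after $T$ comes from an epoch $e\ge e_1$. By (7), the epochs $e_1\le e<e_2$ contribute at most $2(K+1)p_b$ to the conditional probability of false isolation.

To reach an epoch in $[e_2+iK,e_2+(i+1)K)$, the procedure must pass $i$ disjoint post-change windows without an alarm. These windows are also disjoint from that epoch's own window. Thus eventually
$$\mathsf{SPFI}\le2(K+1)p_b+Kp_b\sum_{i\ge0}p_0^i\le\alpha.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix C: Proof of Proposition 1

We have
$$\|h_{i,1}-h_{i',u}\|^2=u|\mathcal N_i\Delta\mathcal N_{i'}|+(1-u)|\mathcal N_i|.\tag{8}$$
If $b>b_{\rm cen}$, taking $u=0$ or $u=1$ shows that some $h_{i,1}$ lies in every $W_j$. It is then a trap by itself. Theorem 1(i) and (2) give the lower bound.

For the upper bound it is enough to use the views $\mathcal V_j^+$. Take $(a,b)=(\nu,b_{\rm cen})$, and let $j(i)$ attain the maximum in (3). Let $\mathcal S_j$ consist of the paths that agree on $\mathcal V_j^+$ with $h_{i,1}$, for some $i$ with $j(i)=j$.

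For such a path $x$ we have $\mathcal N_j\subseteq\mathcal N_i\subseteq\mathcal V_j^+$, so $\|x\|^2\ge\nu$. Now let $\mathcal A_{i'}\not\subseteq\mathcal R_j$.

- If $\mathcal N_{i'}$ meets $\mathcal N_j$, then $\mathcal N_{i'}\subseteq\mathcal V_j^+$. So $\|x-h_{i',u}\|^2$ is at least (8), which is at least $b_{\rm cen}$.
- Otherwise, $\|x-h_{i',u}\|^2\ge|\mathcal N_j|\ge b_{\rm cen}$.

Hence $\mathcal S_j\cap W_j=\emptyset$, and Lemma 1 applies. ∎

## Appendix D: Proofs of Lemma 2 and Theorem 2

### A. General Position

For a nonempty set $S$ of sensors, $f_S=\min_{x\in\mathcal A}\max_{s\in S}|x-\ell^{(s)}|$ is a convex function of the sensor locations, with infimum 0. So $\{f_S=r_d\}$ is a null set. Outside these null sets $f_{\mathcal N_j}<r_d$, and therefore $\mathcal B_j$ has interior points. The sensor locations are also distinct almost everywhere.

Now assume general position and fix $j$. Join an interior point of $\mathcal B_j$ to a point of $\mathcal A\setminus\mathcal B_j$ by a segment that avoids the finitely many intersections of two sensing circles. Where the segment leaves $\mathcal B_j$, it crosses exactly one circle, that of some $s\in\mathcal N_j$.

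The detection sets just before and just after the crossing differ only in $s$. The second one, $\mathcal N_i$, has $\mathcal N_j\setminus\mathcal N_i=\{s\}$. This proves Lemma 2.

### B. Lower Bound

For each $j$ choose $i(j)$ with $1\le|\mathcal N_j\setminus\mathcal N_{i(j)}|\le m'$. Let $y_j$ be the indicator of $\mathcal N_j\cup\mathcal N_{i(j)}$. Take $a=0$ and $b>m'$, so that $y_j\in W_j$.

We claim that $U=\{\mathbf 1_{\mathcal N_1},y_1,\dots,y_N\}$ is a trap. Each $x\in U$ is the indicator of some $\mathcal N_i$ together with at most $m'$ further sensors. Consider a group $k$.

- If $\mathcal N_k\not\subseteq\mathcal N_i$, then $x$ itself lies in $W_k$.
- If $\mathcal N_k\subseteq\mathcal N_i$, then $x$ and $y_k$ both equal 1 on $\mathcal N_k$.

Only $u=1$ was used. Theorem 1(i) and (2) give $\widetilde D\gtrsim\Gamma(\nu,m')$.

### C. Upper Bound for ALL and HALL

Let $S_k$ be a sensor's log-likelihood ratio random walk. Suppose that the sensor votes in slot $k$, and let $v<k$ be the last zero of its CUSUM. Then $S_t-S_v$ has reached $c$ for some $t\in(v,k]$, and $S_k-S_v>0$.

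Under $\mathsf P_\infty$, for fixed $v$, the first event has probability at most $e^{-c}$ by the martingale maximal inequality. The second has probability at most $e^{-I(k-v)/4}$ by the Gaussian tail bound. So a vote has probability at most
$$p=\sum_{r\ge1}\min\{e^{-c},e^{-Ir/4}\}=O(ce^{-c}).$$
Hence $\mathsf P_\infty\{\tau\le k\}\le kNp^\nu$, and $\ln\mathsf{ARL2FA}\ge\nu c-O(\ln c)$.

Suppose now that the event occurs in $\mathcal A_i$ in slot $T$. Let $\zeta$ be the first $k\ge T$ at which $S_k-S_{T-1}\ge c$ for every sensor of $\mathcal N_i$. Then $\tau\le\zeta$. For $rI>c$,
$$\mathsf P\{\zeta-T\ge r\}\le n\exp\big(-(rI-c)^2/(4rI)\big).$$
So $\mathsf E(\zeta-T+1)\lesssim c/I$. The variable $\zeta$ is independent of the observations before $T$ and of the sensors outside $\mathcal N_i$. In particular, $\mathsf{SADD}\lesssim c/I$.

A false isolation requires a group $j$ with $\mathcal N_j\not\subseteq\mathcal N_i$, and a slot $k\in[T,\zeta]$ in which all sensors of $\mathcal N_j\setminus\mathcal N_i$ vote. For fixed $j$ and $k$, this voting event is increasing in the observations and has probability at most $p^m$. The event $\{\tau\ge T\}$ is decreasing.

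By Harris's inequality [16], an increasing and a decreasing event of independent real variables are nonpositively correlated. Summing over $j$ and $k$, and using the independence of $\zeta$, gives
$$\mathsf{SPFI}\le Np^m\max_i\mathsf E(\zeta-T+1)\le\exp(-mc+O(\ln c)).$$
Some threshold $c\sim I\,\Gamma(\nu,m)$ therefore meets both constraints. ∎

## Appendix E: Proof of Theorem 3

The bound $D\lesssim\nu D_{\rm cen}$ follows from Theorem 2, Proposition 1 and $b_{\rm cen}\le\nu$.

For the example take $r_d=1$, and let $\mathcal A$ be the triangle with vertices $(-1,0)$, $(1,0)$ and $(0,0.9)$. Put
$$p=(-1,0),\qquad q=(0.1,0),\qquad r=(0,0.9).$$

We need two facts about points $x\in\mathcal A$.

*First, $|x-q|\ge1$ implies $|x-p|<1<|x-r|$.* The part of $\mathcal A$ with $x_1\ge-0.8$ is the convex hull of $(-0.8,0)$, $(-0.8,0.18)$, $(0,0.9)$ and $(1,0)$. These points are all within $0.92$ of $q$. In the remaining corner, $|x-p|<0.3$ and $|x-r|^2\ge0.8^2+0.72^2>1$.

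*Second, $|x-p|=1$ implies $|x-r|<1$.* Here $x=p+(\cos\phi,\sin\phi)$ with $0\le\phi<\pi/4$. Hence $|x-r|^2\le0.3^2+0.9^2<1$.

Place sets $P$, $Q$ and $R$ of $\nu$, $\nu$ and $2\nu$ sensors in $\mathcal A$, within $\varepsilon$ of $p$, $q$ and $r$ respectively. By compactness, for small $\varepsilon$ the detection sets have these properties:

- (G1) a set that omits a sensor of $Q$ contains all of $P$ and none of $R$;
- (G2) a set that contains some but not all of $P$ contains all of $R$.

The detection sets at $(-1,0)$ and $(1,0)$ are $P$ and $Q$, which are disjoint. So the deployment is nontrivial. By (G1), every detection set contains $P$ or $Q$, so the coverage number is $\nu$. Almost all of these deployments are in general position, and for them Theorem 2 gives $\widetilde D\sim D\sim\Gamma(\nu,1)$.

It remains to show that $b_{\rm cen}=\nu$. Fix $\mathcal N_i$.

*Case 1: $\mathcal N_i\supseteq P$ and $|\mathcal N_i\cap R|\le\nu$.* In (3), choose the group whose set is $P$. By (G2), any set for which this answer is wrong contains none of $P$ or all of $R$. Either way, it differs from $\mathcal N_i$ in at least $\nu$ sensors.

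*Case 2: otherwise.* Then $\mathcal N_i\supseteq Q$ by (G1). Choose the group whose set is $Q$. By (G1), any set for which this answer is wrong contains all of $P$ and none of $R$. By (G2), $\mathcal N_i$ contains none of $P$ or more than $\nu$ sensors of $R$. Again the two sets differ in at least $\nu$ sensors. ∎

## Appendix F: Proof of Theorem 4

Let $\mathcal N_i=\mathcal N_j\cup\{s\}$ with $s\notin\mathcal N_j$. Then $b_{\rm cen}=1$, and Proposition 1 gives $D_{\rm cen}$.

**Lower bound.** Take $a=0$ and $b>1/4$. Let $x=\mathbf 1_{\mathcal N_j}$ and $y=x+\frac12\mathbf 1_{\{s\}}$. The path $y$ is at distance $1/2$ from both $h_{i,1}$ and $h_{j,1}$, so it lies in every $W_k$. The path $x$ lies in $W_k$ for all $k\ne j$, and it agrees with $y$ on $\mathcal N_j$.

Thus $\{x,y\}$ is a trap using only $u=1$. With (2), this gives $\widetilde D\gtrsim\Gamma(\nu,\frac14)$.

**Upper bound.** Take $(a,b)=(\nu,\frac14)$, and write $\bar x_s=\int_0^1x_s(t)\,dt$. Give each group $j$ the priority $|\mathcal N_j|$. Let $x\in\mathcal S_j$ if both of the following hold:

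- (S1) $x\equiv1$ on all sensors of some detection set $\mathcal N_k\subseteq\mathcal N_j$;
- (S2) $\bar x_s\ge\frac12$ for all $s\in\mathcal N_j$.

Clearly $h_{j,1}\in\mathcal S_j$. Let $x\in\mathcal S_j\cap W_j$. By (S1), $\|x\|^2\ge\nu$, so $\|x-h_{i,u}\|^2<\frac14$ for some $i\ne j$ and some $u$. Sensors outside $\mathcal N_i$ then have $\bar x_s<\frac12$. So (S2) gives $\mathcal N_j\subsetneq\mathcal N_i$, and (S1) holds for group $i$ as well.

For $s\in\mathcal N_i\setminus\mathcal N_k$, counting only $s$ and one sensor of $\mathcal N_k$ gives
$$\tfrac14>(1-u)+(u-\bar x_s)^2.$$
Hence $u>\frac34$. If $\bar x_s<\frac12$, the right side would be at least
$$(1-u)+(u-\tfrac12)^2=\tfrac14+(1-u)^2,$$
which is impossible. So (S2) holds for group $i$, and $x\in\mathcal S_i$. Since $i$ has the higher priority, Lemma 1 applies. ∎

## Appendix G: Proof of Theorem 5

Here $\nu=n_0+n_2$ and $n_2\le b_0\le n_1$. Expanding the squares gives, for all $u\ge0$,
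$$n_2+\kappa(1-u)+\big(\sqrt{n_1u}-\sqrt{b_0}\big)^2=b_0+\big(\sqrt{n_2+\kappa}-\sqrt{(n_1-\kappa)u}\big)^2.\tag{9}$$

**Lower bound.** Put $u_0=(n_2+\kappa)/(n_1-\kappa)\in(0,1]$. Let $y$ equal 1 on $\mathcal C_0\cup\mathcal C_2$, and equal $\sqrt{b_0/(n_1u_0)}\,\mathbf 1\{t>1-u_0\}$ on $\mathcal C_1$. Then $\|y-h_{2,1}\|^2=b_0$.

Either $\kappa=n_0$ or $u_0=1$. So $\|y-h_{1,u_0}\|^2$ equals the left side of (9) at $u_0$, which is $b_0$.

For $a=0$ and $b>b_0$, the path $y$ therefore lies in $W_1$, $W_2$ and $W_3$. The path $h_{2,1}$ lies in $W_1\cap W_3$ and agrees with $y$ on $\mathcal N_2$. So $\{h_{2,1},y\}$ is a trap, and Theorem 1(i) and (2) give the lower bound.

**Upper bound.** Take $(a,b)=(\nu,b_0)$ and
$$\mathcal S_1=\{x\equiv1\text{ on }\mathcal C_0,\ \|x|_{\mathcal C_1}\|^2\ge b_0\},\qquad\mathcal S_2=\{x\equiv1\text{ on }\mathcal C_0\cup\mathcal C_2\},\qquad\mathcal S_3=\emptyset.$$
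Give group 1 priority over group 2. These sets contain all three paths $h_{i,1}$, and all their members have $\|x\|^2\ge\nu$.

Group 1 is wrong only on $\mathcal A_2$, so $\mathcal S_1\cap W_1=\emptyset$. Group 2 is wrong only on $\mathcal A_1$. For $x\in\mathcal S_2\setminus\mathcal S_1$,
$$\|x-h_{1,u}\|^2\ge n_2+\kappa(1-u)+\big((\sqrt{n_1u}-\sqrt{b_0})^+\big)^2.$$
For $u\ge b_0/n_1$ the right side is at least $b_0$, by (9). For smaller $u$ it is at least its value at $b_0/n_1$. Hence $\mathcal S_2\cap W_2\subseteq\mathcal S_1$, and Lemma 1 applies.

**ALL and HALL.** The false alarm constraint forces $c\to\infty$. Let the event occur in $\mathcal A_1$ at $T=1$. By the law of large numbers, with probability tending to one, no CUSUM reaches $c$ by slot $k=\lceil c/((1+\varepsilon)I)\rceil$. As $\varepsilon>0$ is arbitrary, $\mathsf{SADD}\gtrsim c/I$.

Now change the means on $\mathcal C_0\cup\mathcal C_2$ to $1+\varepsilon$, which gives these sensors the drift $(1+2\varepsilon)I$. With probability tending to one, they all vote in slot $k$ while no sensor of $\mathcal C_1$ has yet voted. Then group 2 wins. By (4),
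$$\mathsf{PFI}\ge\exp\big(-Ik\,[n_2(1+\varepsilon)^2+n_0\varepsilon^2]-O(\sqrt k)\big).$$
Letting $\varepsilon\to0$ gives $c\gtrsim\ln(1/\alpha)/n_2$. ∎
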